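# Exact Ranks of Susceptibilities for Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snikkers, Salazar, Murfet and Troiani proved that path separation in a Turing machine forces two blocks of its susceptibility matrix to have rank at most two. They observed the converse numerically on a family of deterministic finite automata (DFAs). We replace their bound by a formula for every block of every machine. The formula bounds the rank for all priors, equals it for a generic prior, and almost surely equals the rank of the sampled estimate. We prove converses to the rank bound for general Turing machines under explicit nondegeneracy hypotheses. We also prove the observed equivalence for all DFAs solving their task, almost surely for the estimate and at generic hyperparameters for the true matrix.

## 1 Introduction

We study what the rank of a block of the susceptibility matrix of a Turing machine says about its computation.

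Let $M$ be a machine that gives the correct verdict on each input $x$ in a finite set $I$. Replacing the entries of its transition table, called *components*, by probability distributions gives a *noisy Turing machine* [CMW21, MT25], which errs on $x$ with some probability $h_x$. These error probabilities define a loss and a Gibbs distribution. The *susceptibility* $\chi_x^C$ measures how the loss due to noise in the component $C$ responds when $x$ is given more weight. Susceptibilities were developed for neural networks in [BWHM26] (see also [EM26]) and carried over to Turing machines in [SSMT26].

Suppose the non-initial states split as $A\sqcup R$, with accepting runs avoiding $R$ and rejecting runs avoiding $A$. Such a machine is *path-separable*. The rank bound [SSMT26, Theorem 4.5] says that the two *off-diagonal blocks* of $\chi$, which pair accepted inputs with $R$ and rejected inputs with $A$, then have rank at most $2$. It says nothing about a machine with even one violation, and it gives no lower bound. The converse is reported in [SSMT26, §5.6] as a numerical finding about estimated susceptibilities of 38,019 DFAs. We know of no later work on these questions.

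We make two main contributions: an exact formula for the rank (§1.1), and converses to the rank bound (§1.2).

### 1.1 The exact rank of a block

Let $J$ be any set of inputs and $S$ any set of components. Let $S_+\subseteq S$ consist of the components in which noise alone can cause an error. Each noisy machine gives a vector of centred per-input losses in $\mathbb R^J$. Write $d(J)$ for the dimension spanned by all these vectors. Write $d(J,S')$ for the dimension spanned when the noise is confined to one component of $S'$ at a time. Put

$$
\rho(J,S):=\min\Big\{\,d(J),\ \ |S_+|,\ \ \min_{S'\subseteq S_+}\big(1+d(J,S')+|S_+\setminus S'|\big)\Big\}. \tag{1}
$$

**Theorem (Informal).** *The $J\times S$ block of the susceptibility matrix has rank at most $\rho(J,S)$ for every prior. Its rank equals $\rho(J,S)$ for an open dense set of priors. The sampled estimate of the block has rank $\rho(J,S)$ almost surely, for every prior, temperature and number of samples.*

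See Theorem 4.2. One consequence is that the rank is at most $m+2$, where $m$ is the size of a largest matching between inputs in $J$ and components in $S$ that they use. The bound of [SSMT26] is the case $m=0$.

The proof reduces the problem to Rado's theorem on independent transversals [Rad42, Per69]. The link between generic rank and transversals is classical [Edm67]. The dimensions $d(J,S')$ are related to the influence functions of [MT25], whose first-order terms determine the Hessian of the loss.

### 1.2 Low-rank blocks and path separation

The unconditional converse of the rank bound is false (Example 4.7), because the rank can miss a violation that all inputs of a class share. Apart from degenerate blocks, this is the only obstruction.

**Theorem (Informal).** *Consider an off-diagonal block with at least three rows and three nonzero columns, one of which is a component that none of its inputs uses. Then $\rho\le2$ exactly when all its inputs have the same error probability under noise in any one of its components. If none of its components is used by all its inputs, then $\rho\le 2$ exactly when none of its inputs enters the wrong region.*

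See Theorem 4.5 for the hypotheses on the model. Theorem 4.6 gives a converse for a fixed prior and almost every input distribution.

For the task of [SSMT26], no nondegeneracy hypothesis is needed.

**Theorem (Informal).** *A DFA solving the task of [SSMT26], with any number of states, is path-separable if and only if some partition has both off-diagonal ranks at most $2$. This holds almost surely for the sampled matrix at all hyperparameters. It holds for the true matrix under their Dirichlet prior at almost all hyperparameters.*

See Theorem 5.3. It covers all 18,980,499 five-state solutions counted in [SSMT26], under both relaxations used there.

### 1.3 Further contributions

We bound the rank below by triangular patterns in the runs (Theorem 4.9). For a DFA tested on all words up to a given length, the rank then lies between a count of branchings and a count of transitions (Proposition 5.1). For sufficiently recurrent DFAs we evaluate (1) in closed form (Proposition 5.2). In §5.3 we compare our results with the ranks reported in [SSMT26].

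## 2 Noisy Turing machines

The definitions in this section follow [SSMT26, §§2, 5.2, A.4].

### 2.1 The model

Fix a finite alphabet $\Sigma$ with blank $\square$, and call the other symbols *letters*. Fix a finite set of states $Q$ with an initial state $q_0$ and two further *halting states* $q_{\rm acc},q_{\rm rej}$.

A *task* consists of a finite set $I$ of words in the letters, a distribution $q$ on $I$ of full support, a target $y\colon I\to\{q_{\rm acc},q_{\rm rej}\}$, and a time $T$. The fibres $I_{\rm acc},I_{\rm rej}$ of $y$ are the *classes*. Throughout, $M$ is a *classical solution*: on each $x\in I$ it is in state $y(x)$ after $T$ steps.

We call $M$ *absorbing* if it never leaves a halting state. A *DFA* is an absorbing machine that always rewrites the symbol it reads and moves right. We write $\delta(\sigma,s)$ for its next state.

Each transition $(\sigma,s)\in\Sigma\times Q$ has three *components*: the symbol written, the next state, and the move. The second is the *state component*, which we also denote by $(\sigma,s)$. Let $W_C$ be the simplex of distributions on the values of a component $C$, and let $v_C^*$ be the vertex given by $M$.

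Choose a set $\mathcal C$ of at least two components, freeze the others at their values in $M$, and put $W=\prod_{C\in\mathcal C}W_C$. The point $(v_C^*)_C$ is the code $[M]$. In the *full space*, $\mathcal C$ contains every component. In the *DFA space*, $M$ is a DFA and $\mathcal C$ consists of the state components at non-halting states.

A point $w\in W$ acts on a state distribution $\mathbf q$ and a tape of symbol distributions $(\boldsymbol\sigma_i)_{i\in\mathbb Z}$, with the head at $0$. List the transitions as $(\sigma_j,s_j)$ and put $\lambda_j=\boldsymbol\sigma_0(\sigma_j)\mathbf q(s_j)$. The two *relaxations* use the weights

$$
\begin{aligned}
\text{lookup:}&\quad \nu_j=\lambda_j, &&\nu_X=0,\\
\text{staged:}&\quad \nu_j=\lambda_j\prod_{l>j}(1-\lambda_l), &&\nu_X=\prod_l(1-\lambda_l).
\end{aligned}
$$

The next state, written symbol and move are

$$
\mathbf q'=\sum_j\nu_jw_{j,Q}+\nu_X\mathbf q,\qquad
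\boldsymbol\sigma'=\sum_j\nu_jw_{j,\Sigma}+\nu_X\boldsymbol\sigma_0,\qquad
\mathbf d=\sum_j\nu_jw_{j,D}+\nu_Xe_{\rm stay}, \tag{2}
$$

where $e_z$ denotes the point mass at $z$. Square $0$ is overwritten by $\boldsymbol\sigma'$, and the tape is then replaced, square by square, by the $\mathbf d$-mixture of its three shifts. For the lookup relaxation of a noisy DFA, the tape stays deterministic and the state is a Markov chain driven by the input.

The *error probability* $h_x(w)$ is the mass outside $y(x)$ after $T$ steps on input $x$. Let $W^\circ$ be the set of $w$ that give positive weight, in every component, to the value taken by $M$.

**Lemma 2.1.** *Each $h_x$ is a polynomial, and $h_x<1$ on $W^\circ$.*

*Proof.* Substitute $1-\lambda_l=\sum_{k\ne l}\lambda_k$ in (2). This expresses $1-h_x$ as a polynomial with nonnegative coefficients in the coordinates of $w$. Its value at $[M]$ is $1$, so one of its monomials involves only coordinates that equal $1$ at $[M]$. That monomial is positive on $W^\circ$. ∎

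### 2.2 Losses, priors and susceptibilities

Let $\omega(h)$ be either the *squared loss* $h^2$ or the *log-loss* $-\log(1-h)$. Let $\pi$ be a distribution on $I$ of full support. Put

$$
\ell_x=\omega(h_x),\qquad L=\sum_xq(x)\ell_x,\qquad \bar\ell=\sum_x\pi(x)\ell_x,\qquad f_x=\ell_x-\bar\ell .
$$

These functions are analytic on $W^\circ$ and vanish at $[M]$. Since $0\le\ell_x\le L/q(x)$, any polynomial in the $\ell_x$ times $e^{-\beta L}$ is bounded when $\beta>0$.

The *slice* of $C$ is the set of points of $W^\circ$ that agree with $[M]$ outside $C$. We regard it as a subset of $W_C$.

**Definition 2.2.** Let $P$ be a probability measure on $W^\circ$ and $P_C$ one on each slice, such that the expectations below are finite. Define

$$
X_x^C:=\mathbb E_{P_C}[L]\,\mathbb E_P[f_x]-\mathbb E_{P_C}[Lf_x]=a_Cb_x+c_C-K_{x,C}, \tag{3}
$$

where $a_C=\mathbb E_{P_C}[L]$, $b_x=\mathbb E_P[f_x]$, $c_C=\mathbb E_{P_C}[L\bar\ell]$ and $K_{x,C}=\mathbb E_{P_C}[L\ell_x]$. Write $X_{J,S}$ for the block with rows $J$ and columns $S$.

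**Definition 2.3.** An *admissible prior* is $\varphi\propto\eta\prod_C\varphi_C$, where each $\varphi_C$ is a Dirichlet density on $W_C$ and $\eta$ is positive and continuous on $W$. This includes every positive continuous density. It also includes the *localiser*, for which $\eta=1$ and $\varphi_C=\operatorname{Dir}(\gamma v_C^*+\alpha\mathbf 1)$ with $\gamma,\alpha>0$.

The *true matrix* at inverse temperature $\beta>0$ is (3) with $P\propto e^{-\beta L}\varphi$, and $P_C\propto e^{-\beta L}\eta\varphi_C$ on the slice.

A *sampled matrix* is (3) with $P$ and each $P_C$ the empirical measure of finitely many random points. We require the joint law of all these points to have a density.

**Remark 2.4.** For $\pi=q$ the true matrix is the renormalised susceptibility $\tilde\chi$ of [SSMT26]. For a positive continuous prior it differs from their $\chi$ by positive column factors. For uniform $\pi$ it is their standardised matrix $\psi$, again up to positive column factors. Their estimators are the corresponding sampled matrices. So statements about the rank of $X$ apply to all of these.

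The density requirement holds for independent draws from the Gibbs distributions. It also holds for their Langevin sampler in exact arithmetic without the numerical clipping, since each step adds nondegenerate Gaussian noise.

## 3 Structures in Turing machines

### 3.1 Usage and path separation

**Definition 3.1.** An input *uses* the components of the transition $(\sigma,s)$ if the run of $M$ on it reads $\sigma$ in state $s$ at some time $t<T$. A component is *live* if $L$ is not identically zero on its slice. Write $S_+$ for the set of live components in $S$.

Part (i) of the next lemma is the argument of [SSMT26, §4.1].

**Lemma 3.2.** *Let $x\in I$ and $C\in\mathcal C$.*

*(i) If $x$ does not use $C$, then $h_x=0$ on the slice of $C$.*

*(ii) Suppose $M$ is absorbing, $C$ is a state component, and $x$ uses $C$. Then $h_x>0$ on the open edge of the slice joining $v_C^*$ to the halting state $\bar y\ne y(x)$.*

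*Proof.* At a deterministic configuration, $\nu_j=1$ for the transition being read and all other weights vanish. So on the slice, the noisy run equals the classical run until $C$ is first used. This proves (i).

For (ii), the classical run never visits $\bar y$. Hence $v_C^*\neq e_{\bar y}$, and $C$ is not a component at $\bar y$. On the open edge, the first use of $C$ puts positive mass on $\bar y$.

If $\mathbf q(\bar y)>0$, then $\lambda_j>0$ for some $j$ with $s_j=\bar y$. All other $\lambda_l$ are then less than $1$, so $\nu_j>0$ and $\mathbf q'(\bar y)>0$. Thus $\bar y$ has positive mass at time $T$. ∎

**Definition 3.3.** A *partition* is a decomposition $Q\setminus\{q_0\}=A\sqcup R$ with $q_{\rm acc}\in A$ and $q_{\rm rej}\in R$. Let $\mathcal C_A,\mathcal C_R\subseteq\mathcal C$ be the components at states of $A$ and of $R$. The *off-diagonal pairs* are $(I_{\rm acc},\mathcal C_R)$ and $(I_{\rm rej},\mathcal C_A)$.

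A pair $(J,S)$ is *separated* if no input of $J$ uses a component of $S$. In the full space or the DFA space, $M$ is path-separable exactly when both off-diagonal pairs of some partition are separated.

The *path separation rank* $\operatorname{PSR}(X)$ is the minimum, over partitions, of the larger of the two off-diagonal ranks.

### 3.2 Response spaces, matchings and ladders

**Definition 3.4.** For $J\subseteq I$ write $f_J=(f_x)_{x\in J}$. The *response space* $V\subseteq\mathbb R^J$ is the span of $f_J(W^\circ)$. For $S'\subseteq\mathcal C$, let $V_{S'}\subseteq V$ be the span of the values of $f_J$ on the slices of the components in $S'$. Put $d(J)=\dim V$ and $d(J,S')=\dim V_{S'}$, and define $\rho(J,S)$ by (1).

Neither the prior nor $\beta$ enters this definition. If $C$ is live and no input of $J$ uses it, then $f_J=-\bar\ell\,\mathbf 1$ on its slice, so

$$
V_{\{C\}}=\mathbb R\mathbf 1. \tag{4}
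$$

**Definition 3.5.** The *matching number* $m(J,S)$ is the size of a largest matching in the bipartite graph joining each $x\in J$ to the components of $S$ that it uses.

**Definition 3.6.** A *ladder* of length $k$ in $(J,S)$ is a sequence $x_1,C_1,\dots,x_k,C_k$ of inputs $x_i\in J$ and live state components $C_i\in S$ such that:

- $x_i$ uses none of $C_i,\dots,C_k$;
- $x_{i+1}$ uses $C_i$ for each $i<k$.

## 4 Theorems

### 4.1 The exact rank

We use Rado's theorem in its deficiency form [Rad42, Per69]. Let $E_1,\dots,E_n$ be nonempty subsets of a finite-dimensional vector space. Then

$$
\max_{z_i\in E_i}\ \dim\operatorname{span}\{z_1,\dots,z_n\}
=\min_{N\subseteq\{1,\dots,n\}}\Big(\dim\operatorname{span}\bigcup_{i\in N}E_i+n-|N|\Big). \tag{5}
$$

The theorem is usually stated for finite sets. The general case follows by replacing each $E_i$ with a finite subset of the same span.

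**Lemma 4.1.** *For any $(J,S)$ there are interior points $w_0$ of $W$ and $v_C$ of the slices such that the point masses $P=\delta_{w_0}$, $P_C=\delta_{v_C}$ give $\operatorname{rank}X_{J,S}=\rho(J,S)$.*

*Proof.* Columns outside $S_+$ vanish, so we may assume $S=S_+\neq\emptyset$.

If $V_{S'}\ne V$, some linear form vanishes on $V_{S'}$ but not on $V$. Its composite with $f_J$ is a nonzero analytic function, so $f_J(w)\notin V_{S'}$ for almost every $w$. Choose an interior $w_0$ with this property for all such $S'\subseteq S$, and put $b=f_J(w_0)$. Then

$$
\dim(\mathbb Rb+V_{S'})=\min\{d(J),\,1+d(J,S')\}\qquad\text{for all }S'\subseteq S.
$$

The column of $C$ is $L(v_C)\,(b-f_J(v_C))$. Let $E_C$ be the set of vectors $b-f_J(v)$ with $v$ interior to the slice and $L(v)>0$. Such $v$ are dense in the slice, because $L$ is analytic and $C$ is live. By continuity, the span of $E_C$ contains $b-f_J(v)$ for every $v$ in the slice. Taking $v=v_C^*$ shows that it contains $b$, so it equals $\mathbb Rb+V_{\{C\}}$.

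Now apply (5). The empty subset contributes $|S|$. A nonempty $S'$ contributes $\min\{d(J),1+d(J,S')\}+|S\setminus S'|$. The least of these numbers is (1). ∎

**Theorem 4.2.** *Let $M$ be a classical solution, $J\subseteq I$ and $S\subseteq\mathcal C$.*

*(i) For all measures as in Definition 2.2, $\operatorname{rank}X_{J,S}\le\rho(J,S)$.*

*(ii) Fix $\beta$ and the Dirichlet factors $\varphi_C$. The positive continuous $\eta$ for which the true block has rank $\rho(J,S)$ form an open dense set in the uniform norm.*

*(iii) A sampled block has rank $\rho(J,S)$ almost surely.*

*Proof.* (i) Put $b=\mathbb E_P[f_J]\in V$. The column of $C$ is $\mathbb E_{P_C}[L\,(b-f_J)]$. It lies in $\mathbb Rb+V_{\{C\}}\subseteq V$, and it vanishes unless $C$ is live. This gives the bounds $d(J)$ and $|S_+|$. The columns in $S'$ span a space of dimension at most $1+d(J,S')$, and each other live column adds at most one.

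For (ii) and (iii), write $\rho=\rho(J,S)$ and assume $\rho>0$. Fix a $\rho\times\rho$ minor that is nonzero at the point masses of Lemma 4.1.

(iii) This minor is an analytic function of the sample points, on a product of open simplices. It is nonzero when all points drawn in $W$ equal $w_0$ and all points drawn in the slice of $C$ equal $v_C$. Its zero set is therefore Lebesgue-null.

(ii) Multiply the column of $C$ by the normalising constants of $P$ and $P_C$. Each entry becomes a continuous quadratic form in $\eta\in C(W)$. Hence the condition $\operatorname{rank}\ge\rho$ is open, and our minor becomes a continuous homogeneous polynomial $D(\eta)$.

It suffices to find one $\eta^*\geq0$ with $D(\eta^*)\neq0$. For then $t\mapsto D(\eta+t\eta^*)$ is a nonzero polynomial for every $\eta$, which gives density.

Take $\eta^*=\eta_0+\sum_C\eta_C$. Here $\eta_0$ is a narrow bump around $w_0$, and

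$$
\eta_C(w)=\kappa_C(w_C)\,\xi_C\big((w_{C'})_{C'\ne C}\big),
$$

where $\kappa_C$ is a narrow bump around $v_C$, and $0\le\xi_C\le1$ is continuous and equals $1$ at the code of $M$.

The slices lie in the boundary of $W$, so $\eta_0$ vanishes on them. Also $\kappa_C(v_C^*)=0$, so $\eta^*$ restricts to $\kappa_C$ on the slice of $C$. Shrinking the supports of the $\xi_C$ makes the contribution of the $\eta_C$ to the integrals over $W$ arbitrarily small. So the matrix defined by $\eta^*$ can be made arbitrarily close to the matrix of the point masses, and then $D(\eta^*)\ne0$. ∎

**Corollary 4.3.** $\operatorname{rank}X_{J,S}\le\rho(J,S)\le\min\{|J|,\ |S_+|,\ m(J,S)+2\}.$

*Proof.* By Kőnig's theorem [Kőn31], there are $J_0\subseteq J$ and $S_0\subseteq S$ that together meet every edge of the usage graph, with $|J_0|+|S_0|=m(J,S)$. Put $S'=S_+\setminus S_0$. By Lemma 3.2(i), $V_{S'}\subseteq\mathbb R\mathbf 1+\mathbb R^{J_0}$. The term of $S'$ in (1) is thus at most $2+|J_0|+|S_0|$. The other two bounds are immediate. ∎

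The upper bounds use only (3) and Lemma 3.2(i). They therefore hold for every prior and every unmatched-component invariant relaxation, which is the full generality of [SSMT26, Theorem 4.5].

### 4.2 Path separation from rank bounds

In this subsection $M$ is absorbing, $W$ is the full space or the DFA space, the relaxation is lookup, and $T>|x|$ for all $x\in I$.

**Lemma 4.4.** *Let $x_1,x_2,x_3$ be distinct inputs of one class. If $\sum_it_i=0$ and $\sum_it_i\ell_{x_i}=0$ on $W^\circ$, then $t_1=t_2=t_3=0$.*

*Proof.* By continuity, the relation holds at every point of $W$ where all $h_{x_i}<1$.

Consider a noisy DFA with absorbing halting states that acts as follows on reading $\sigma$ in $q_0$. It stays in $q_0$ with probability $r_\sigma$, where $r_\square=0$. Otherwise it halts, giving the wrong verdict for our class with probability $\theta_\sigma$. For $x=\sigma_0\cdots\sigma_{n-1}$ and $\sigma_n=\square$, we get

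$$
h_x=\sum_\sigma\mu_x(\sigma)\theta_\sigma,\qquad
\mu_x(\sigma)=(1-r_\sigma)\sum_{i\le n,\ \sigma_i=\sigma}r_{\sigma_0}\cdots r_{\sigma_{i-1}},
$$

and $\mu_x$ is a probability vector. The last sum has a term of degree $i$ exactly when $\sigma_i=\sigma$. So $\mu_x$, as a polynomial in $r$, determines $x$.

We can therefore fix $r$ and $\zeta\in\mathbb R^\Sigma$ such that the three numbers $z_i=\langle\mu_{x_i},\zeta\rangle$ are distinct. Setting $\theta=\frac12\mathbf 1+\varepsilon\zeta$ gives $\sum_it_i\,\omega(\frac12+\varepsilon z_i)=0$ for small $\varepsilon$. Since $\omega'(\frac12)$ and $\omega''(\frac12)$ are nonzero, $\sum_it_iz_i^k=0$ for $k=0,1,2$. This Vandermonde system forces $t=0$. ∎

**Theorem 4.5.** *Let $(J,S)$ be an off-diagonal pair with $|J|\ge3$ and $|S_+|\ge3$. Suppose some $C_0\in S_+$ is used by no input of $J$.*

*(i) $\rho(J,S)\le2$ if and only if, for each $C\in S$, the functions $h_x$ with $x\in J$ all agree on the slice of $C$.*

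*(ii) If no component of $S$ is used by every input of $J$, then $\rho(J,S)\le2$ if and only if $(J,S)$ is separated.*

The two size conditions only exclude blocks whose rank is trivially at most $2$. In the full space, $C_0$ exists whenever some input of the other class halts before time $T$: apply Lemma 3.2(ii) at its halting state.

*Proof.* (i) If the functions agree, then $V_{S_+}\subseteq\mathbb R\mathbf 1$, so $\rho\le2$.

Suppose instead that they do not all agree on the slice of $C_1$. Since $\omega$ is injective, $C_1$ is live and $V_{\{C_1\}}\not\subseteq\mathbb R\mathbf 1$. By (4), $V_{\{C_0\}}=\mathbb R\mathbf 1$. Hence $d(J,S_+)\ge2$, and $d(J,S')\ge1$ whenever $S'$ omits just one element of $S_+$. Every term of the inner minimum in (1) is therefore at least $3$.

It remains to show that $d(J)\ge3$. Suppose $\sum_it_if_{x_i}=0$ on $W^\circ$ for three distinct inputs of $J$. Since $\mathbf 1\in V$, we have $\sum_it_i=0$, and so $\sum_it_i\ell_{x_i}=0$. Lemma 4.4 gives $t=0$.

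(ii) A separated pair has $\rho\le2$ by Corollary 4.3. Otherwise some state component in $S$ is used by one input of $J$ and not by another. By Lemma 3.2, their error probabilities differ on its slice, and (i) applies. ∎

By Theorem 4.2, this characterises low rank for generic priors and for sampled matrices. To keep the prior fixed, we let the input distribution be generic instead.

**Theorem 4.6.** *Take the squared loss and $\pi=q$, and fix an admissible prior and $\beta>0$. Let $(J,S)$ be an off-diagonal pair such that:*

- *for each component of $S$, at least two inputs of $J$ do not use it;*
- *$S$ contains two state components that no input of $J$ uses, and their sets of users in $I$ are nonempty and distinct.*

*Then for almost every $q$, the true block has rank at most $2$ if and only if $(J,S)$ is separated.*

*Proof.* One direction is Corollary 4.3. For the other, suppose $x_1\in J$ uses the state component $C_1\in S$. Choose distinct $x_2,x_3\in J$ that do not, and let $C_2,C_3$ be the two given components.

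On these rows and columns, the only nonzero entry of $K$ is $K_{x_1,C_1}>0$. The matrix $(a_Cb_x+c_C)$ has rank at most $2$. So by (3) the $3\times3$ minor is

$$
-K_{x_1,C_1}\,(b_{x_2}-b_{x_3})\,(a_{C_2}c_{C_3}-a_{C_3}c_{C_2}).
$$

The last two factors are analytic in $q$, and it suffices to show that neither vanishes identically.

The derivative of $b_{x_2}-b_{x_3}=\mathbb E_P[\ell_{x_2}-\ell_{x_3}]$ in the direction $e_{x_2}-e_{x_3}$ is $-\beta\operatorname{Var}_P(\ell_{x_2}-\ell_{x_3})$. This is nonzero, because $\ell_{x_2}-\ell_{x_3}$ vanishes at $[M]$ but, by Lemma 4.4, not everywhere.

For the last factor, we may assume that some $x\in I$ uses $C_2$ but not $C_3$. Let $q\to e_x$, and note that $c_C/a_C=\mathbb E_{P_C}[L^2]/\mathbb E_{P_C}[L]$. On the slice of $C_3$ we have $L\le1-q(x)$, so this ratio tends to $0$. On the slice of $C_2$, $L$ tends uniformly to $h_x^2\not\equiv0$, so the ratio has a positive limit. ∎

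**Example 4.7.** Take three letters and $T=3$. Let the words of length one be rejected and those of length two accepted. In $q_0$, let $M$ erase the scanned square, move right, and enter a state $s$. In $s$, let it reject on a blank and accept on a letter. Let the halting states absorb.

Both classes visit $s$, so $M$ is not path-separable. Work in the full space with $A=\{s,q_{\rm acc}\}$. The pair $(I_{\rm acc},\mathcal C_R)$ is separated. On each slice in $\mathcal C_A$, the three rejected inputs have the same configuration after one step, so $\rho(I_{\rm rej},\mathcal C_A)\le2$ by Theorem 4.5(i). Thus $\operatorname{PSR}\le2$ for every prior, and the extra hypothesis in Theorem 4.5(ii) cannot be dropped.

### 4.3 Rank bounds from ladders

We now allow either relaxation and either loss. The localisers form only a two-parameter family, so Theorem 4.2(ii) does not determine their ranks. We study them as $\alpha\to0$, using the standard concentration of a Dirichlet distribution on the vertices and edges of its simplex.

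For a vertex $z\ne v_C^*$ of $W_C$, put $v_{z,t}=(1-t)v_C^*+tz$. Define

$$
K^0_{x,C}=\sum_{z\ne v_C^*}\int_0^1\big(L\ell_xe^{-\beta L}\big)(v_{z,t})\,(1-t)^{\gamma-1}\frac{dt}{t},
\qquad c_C^0=\sum_x\pi(x)K^0_{x,C}. \tag{6}
$$

**Lemma 4.8.** *Fix $\beta,\gamma>0$. The true matrix of the localiser satisfies $\alpha^{-1}X_x^C\to c_C^0-K^0_{x,C}$ as $\alpha\to0$. If a minor of the limit is nonzero, then the same minor of $X$ is nonzero for all but finitely many $\alpha\in(0,1]$.*

*Proof.* Let $W_C$ have $N+1$ vertices. A point with law $\varphi_C$ can be written as $(1-t)v_C^*+t\xi$. Here $t\sim\operatorname{Beta}(N\alpha,\gamma+\alpha)$, and $\xi$ is independent of $t$ with law $\operatorname{Dir}(\alpha\mathbf 1)$ on the other $N$ vertices.

As $\alpha\to0$, we have $\mathbb E\|\xi\|^2=(\alpha+1)/(N\alpha+1)\to1$. By symmetry, $\xi$ tends in law to a uniformly chosen vertex. Also $1/\mathrm B(N\alpha,\gamma+\alpha)\sim N\alpha$. So if $F$ is continuous on the slice and bounded in absolute value by a multiple of $t$, dominated convergence gives

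$$
\frac1\alpha\int F\varphi_C\ \longrightarrow\ \sum_{z\neq v_C^*}\int_0^1F(v_{z,t})(1-t)^{\gamma-1}\frac{dt}t .
$$

This applies to $F=Le^{-\beta L}$ and to $F=L\ell_xe^{-\beta L}$.

Since $\mathbb E[t]\to0$, the localiser tends weakly to $\delta_{[M]}$. So the normalising constants of $P$ and $P_C$ tend to $1$, and $b_x\to0$. Thus $a_C=O(\alpha)$ and $\alpha^{-1}K\to K^0$, and the limit follows from (3).

The entries of $X$ are analytic in $\alpha\in(0,\infty)$, being built from Dirichlet integrals of bounded functions. The minor is nonzero for all small $\alpha$. Its zeros are therefore isolated and bounded away from $0$. ∎

**Theorem 4.9.** *Let $M$ be absorbing, and suppose $(J,S)$ has a ladder of length $k$.*

*(i) For every admissible prior and every $\beta>0$, the true block has rank at least $k-1$.*

*(ii) For the localiser with any $\beta,\gamma>0$, the true block has rank at least $k$ for all but finitely many $\alpha\in(0,1]$.*

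*Proof.* By Lemma 3.2, $K_{x_i,C_j}=0$ for $j\ge i$, while $K_{x_{i+1},C_i}>0$. Also $c_{C_k}>0$. Subtracting the first row from the others gives

$$
\det\big(c_{C_j}-K_{x_i,C_j}\big)_{i,j}=\pm\,c_{C_k}\prod_{i<k}K_{x_{i+1},C_i}\neq0 .
$$

The term $a_Cb_x$ in (3) changes the rank by at most one, which proves (i).

Lemma 3.2(ii) gives positivity on an edge, so the same computation applies to $c^0$ and $K^0$. Lemma 4.8 then proves (ii). ∎

## 5 Deterministic finite automata

In this section $W$ is the DFA space. Since $M$ has halted by time $T$ on every input, we may read off verdicts and used components from runs of unlimited length.

### 5.1 Counting transitions

Let $J$ be a nonempty class, and let $S$ consist of all components at a set $U$ of non-halting states. For $s\in U$, let $o(s)$ be the number of transitions at $s$ used by inputs of $J$. Put

$$
v=\sum_{s\in U}o(s),\qquad \kappa=\sum_{s\in U}\max\{o(s)-1,0\}.
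$$

For an off-diagonal pair, $v$ counts the transitions that violate path separation. The number $\kappa$ counts their branchings, as in McCabe's cyclomatic complexity [McC76]. The next proof adapts the usual construction of a basis of paths in a flow graph.

**Proposition 5.1.** *Let $I$ consist of all words of length at most $n$, including the empty word. For every admissible prior, the true block satisfies*

$$
\kappa-1\le\operatorname{rank}X_{J,S}\le v+2 .
$$

*For the localiser, the rank is at least $\kappa$ for all but finitely many $\alpha\in(0,1]$.*

*Proof.* The upper bound is Corollary 4.3. By Theorem 4.9, it suffices to build a ladder of length $\kappa$.

For a state $s$, let $g(s)$ be the least length of a word that, followed by blanks, takes $s$ to the verdict of $J$. When $g(s)$ is finite, choose a *default* transition at $s$. It is the blank transition if $g(s)=0$, and otherwise a letter transition that lowers $g$ by one. The defaults from $s$ spell a word $z_s$ of length $g(s)$, followed by blanks. The word $z_{q_0}$ lies in $J$ and uses only defaults.

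Let $C=(\sigma,s)\in S$ be a non-default transition used by some $x\in J$. Then $\sigma$ is a letter, since otherwise $g(s)=0$ and $C$ would be the default. Let $u_s$ be a shortest word leading from $q_0$ to $s$, and put

$$
x_C=u_s\,\sigma\,z_{\delta(\sigma,s)}.
$$

Then $|x_C|\le|x|$, so $x_C\in J$. This word uses $C$. Its other transitions are defaults or lie at states $s'$ with $|u_{s'}|<|u_s|$.

Choose $\kappa$ such transitions $C_1,\dots,C_\kappa$, listed by nondecreasing $|u_s|$. Then $z_{q_0},C_1,x_{C_1},C_2,\dots,x_{C_{\kappa-1}},C_\kappa$ is a ladder. ∎

If $C$ is a letter transition used by $J$, let $N_C$ be the number of distinct positive multiplicities with which inputs of $J$ use it. If $C$ is a blank transition, let $N_C$ be the number of distinct times at which they use it.

**Proposition 5.2.** *Take the lookup relaxation. Suppose $v\geq1$, and $N_C>|S_+|$ for each of the $v$ components of $S$ used by $J$. Then*

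$$
\rho(J,S)=\min\{|S_+|,\ v+2\}.
$$

*Proof.* Let $C$ be a letter transition used by $J$. Consider the curve $rv_C^*+\frac{1-r}2(e_{q_{\rm acc}}+e_{q_{\rm rej}})$ in its slice. An input that uses $C$ exactly $k\geq1$ times has $h_x=\frac12(1-r^k)$ there. So $\ell_x-\omega(\frac12)$ vanishes to order exactly $k$ at $r=0$.

Next let $C=(\square,s)$ be used by $J$, and suppose blanks take $s$ to a halting state in $k$ steps. On the edge $(1-t)v_C^*+te_s$, an input that uses $C$ at time $t_x$ errs only by looping at $s$ for too long. So

$$
h_x=t^{\,T-t_x-k+1}. \tag{7}
$$

Distinct times $t_x$ give distinct orders of vanishing of $\ell_x$.

In either case, choose $N_C$ inputs with distinct orders, and let $x'$ be the one of highest order. The other $N_C-1$ functions $f_x-f_{x'}=\ell_x-\ell_{x'}$ have distinct orders, so they are linearly independent. Hence $d(J)\ge d(J,\{C\})\ge|S_+|$.

A term of (1) can therefore be less than $|S_+|$ only if $S'$ is nonempty and contains no component used by $J$. By (4), such a term equals $2+|S_+\setminus S'|$. If such sets exist, the least value is $v+2$. If not, $|S_+|=v$. ∎

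For example, suppose the letter transitions of $M$ stay among the non-halting states and make them strongly connected. Suppose also that every blank transition halts, and that both verdicts occur. Let $I$ be all words of length at most $n$. Repeating cycles shows that the hypothesis holds for every nonempty $U$ once $n$ is large. So Corollary 4.3 is sharp for blocks of arbitrarily large rank.

### 5.2 The task $\mathcal L_{\mathtt A,\mathtt 0}$

Fix $n\ge3$. Let $I$ consist of the nonempty words of length at most $n$ in $\{\mathtt A,\mathtt B\}^*\cup\{\mathtt 0,\mathtt 1\}^*$. A word is accepted if it contains $\mathtt A$ or $\mathtt 0$. The state set $Q$, the distributions $q$ and $\pi$, and the choice of loss are arbitrary. The experiments of [SSMT26] have $n=3$, $T=5$ and $|Q|=5$.

**Theorem 5.3.** *Take the lookup relaxation with any $T$, or the staged relaxation with $T=n+2$. The equivalence*

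$$
M\text{ is path-separable}\iff\operatorname{PSR}(X)\le2
$$

*holds for every DFA solution $M$ in each of the following cases.*

*(i) $X$ is the true matrix of the localiser, $\beta,\gamma>0$, and $\alpha\in(0,1]$ lies outside a finite set depending on $\beta$ and $\gamma$. For the staged relaxation, $\gamma$ must also avoid a set, depending on $\beta$, with no accumulation point in $(0,\infty)$.*

*(ii) $X$ is the true matrix of a prior in an open dense set, as in Theorem 4.2(ii).*

*(iii) $X$ is a sampled matrix, almost surely.*

*Proof.* The forward implication is Corollary 4.3. For the converse, put $s=\delta(\mathtt B,q_0)$ and $s'=\delta(\mathtt 1,q_0)$. Neither is a halting state, since $\mathtt B,\mathtt 1$ are rejected while $\mathtt{BA},\mathtt{10}$ are accepted. The *blank path* from a state is the sequence of states visited from it on reading only blanks.

First suppose $s=s'=q_0$. Let $R$ be the set of non-initial states on the blank path from $q_0$, which ends in $q_{\rm rej}$. Rejecting runs stay in $\{q_0\}\cup R$. An accepting run can leave $q_0$ only once it has read an accepted prefix. From then on, the blank path from its current state ends in $q_{\rm acc}$, so it avoids $R$. Thus $M$ is path-separable.

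So if $M$ is not path-separable, one of $s,s'$ differs from $q_0$. Fix any partition. We will find a nonzero $3\times3$ minor in an off-diagonal block of the limit matrix $c^0-K^0$. There are finitely many machines and partitions, so Lemma 4.8 then gives (i). It follows from Theorem 4.2(i) that $\rho\geq3$ for this block, and Theorem 4.2 gives (ii) and (iii).

Up to exchanging the two alphabets, there are four cases. In the first three we exhibit a ladder of length $3$, which supplies the minor as in the proof of Theorem 4.9. The components $(\square,s)$ and $(\mathtt A,s)$ are live, being used by $\mathtt B$ and $\mathtt{BA}$. No accepted input uses the first, and no rejected input uses the second.

*Case 1: $s\in R$.* A ladder in $(I_{\rm acc},\mathcal C_R)$ is

$$
\mathtt A,\ (\mathtt A,s),\ \mathtt{BA},\ (\mathtt B,s),\ \mathtt{BBA},\ (\square,s).
$$

*Case 2: $s,s'\in A$.* A ladder in $(I_{\rm rej},\mathcal C_A)$ is

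$$
\mathtt B,\ (\mathtt B,s),\ \mathtt{BB},\ (\mathtt 1,s'),\ \mathtt{11},\ (\mathtt A,s).
$$

*Case 3: $s\in A$, $s'=q_0$, and the blank path from $q_0$ avoids $s$.* A ladder in $(I_{\rm rej},\mathcal C_A)$ is

$$
\mathtt 1,\ (\square,s),\ \mathtt B,\ (\mathtt B,s),\ \mathtt{BB},\ (\mathtt A,s).
$$

*Case 4: $s\in A$, $s'=q_0$, and the blank path from $q_0$ visits $s$.* Put $x=\mathtt 1^n$, $x'=\mathtt 1^{n-1}$ and $C=(\square,s)$. The minor of $c^0-K^0$ with rows $x,x',\mathtt{BB}$ and columns $C,(\mathtt B,s),(\mathtt A,s)$ equals

$$
\pm\,c^0_{(\mathtt A,s)}\,K^0_{\mathtt{BB},(\mathtt B,s)}\,\big(K^0_{x,C}-K^0_{x',C}\big).
$$

The first two factors are positive. By (6), the third equals

$$
\int_0^1G(t)(1-t)^{\gamma-1}\frac{dt}t,\qquad
G(t)=\sum_{z\neq v_C^*}\big(L\,(\ell_x-\ell_{x'})\,e^{-\beta L}\big)(v_{z,t}). \tag{8}
$$

Both runs reach $s$ with only blanks ahead, the run on $x'$ one step earlier.

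Under the lookup relaxation, the two runs then follow the same Markov chain, in which $q_{\rm rej}$ is absorbing. Hence $h_x\ge h_{x'}$ on the slice of $C$. By (7), the inequality is strict on the open edge towards $s$. So (8) is positive for every $\gamma$.

Under the staged relaxation, $T=n+2$ forces the blank path from $q_0$ to be $q_0,s,q_{\rm rej}$. So $x$ uses $C$ at its last step, and $h_x=t$ on every edge. The run on $x'$ makes one further step, reading a blank from the state distribution $(1-t)e_{q_{\rm rej}}+tz$.

In that step $\nu_X=t(1-t)$. The weight of the transition at $q_{\rm rej}$ is at least $(1-t)^2$, and the weight of the transition at $z$ is at most $t$. From (2),

$$
h_{x'}\le1-(1-t)^2(1+t)\le t+t^2\ \text{ on every edge},\qquad h_{x'}\le2t^2\ \text{ on the edge towards }s .
$$

Write $\omega(h)=h^p(1+O(h))$ with $p\in\{1,2\}$. On every edge, $q(x)\omega(t)\le L=O(t^p)$ as $t\to0$. So for small $t$, the edge towards $s$ contributes at least a positive multiple of $t^{2p}$ to $G$, while each other edge contributes at least $-O(t^{2p+1})$. Thus $G>0$ on some interval $(0,2\varepsilon)$ with $2\varepsilon<1$.

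For $\gamma\geq1$, the part of (8) over $(0,2\varepsilon)$ is at least a fixed positive multiple of $(1-\varepsilon)^{\gamma-1}$. The rest is $O((1-2\varepsilon)^{\gamma-1})$, since $G$ is bounded. So (8) is positive for large $\gamma$. It is analytic in $\gamma>0$, so its zeros do not accumulate in $(0,\infty)$. ∎

**Remark 5.4.** We do not locate the exceptional values in (i). At the particular point $(\beta,\gamma,\alpha)=(30,1,0.01)$ used in [SSMT26], the theorem proves the equivalence for the sampled matrix, which is the statement observed there. It does not certify the true matrix at that one point.

### 5.3 Comparison with the reported ranks

Table 3 of [SSMT26] lists numerical ranks of sampled blocks for five automata at four partitions. Reading off the runs shows that every entry equals the upper bound of Corollary 4.3. We discuss two entries, both for the pair $(I_{\rm acc},\mathcal C_R)$ with $R=\{s_1,s_2,q_{\rm rej}\}$.

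In their automaton $M_4$, the letters $\mathtt B,\mathtt 1$ send $q_0$ to $s_1$ and exchange $s_1$ with $s_2$, while $\mathtt A,\mathtt 0$ accept. The block has $22$ rows and $10$ live columns. Its usage graph is covered by the inputs $\mathtt{BBA},\mathtt{110}$ and the components $(\mathtt A,s_1),(\mathtt 0,s_1)$. So its rank is at most $6$, which is the reported value.

Their automaton $M_3$ sends $q_0$ to $s_1$ on $\mathtt B$ and to $s_2$ on $\mathtt 1$. It is fixed by exchanging the two alphabets together with $s_1$ and $s_2$. For the lookup relaxation and their input distribution, this exchange preserves $L$, $\bar\ell$ and the localiser [SSMT26, §4.2 and Appendix B.2]. So the components $(\square,s_1)$ and $(\square,s_2)$ have the same $a_C$ and $c_C$.

No accepted input uses either component, so by (3) their columns in the true block coincide. The block has six live columns, so its true rank is at most $5$. The reported sampled rank is $6$. Sampling can thus raise the rank above its true value when the prior is symmetric, which is why Theorem 5.3(i) needs an argument beyond Theorem 4.2.
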